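\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kT}{k_BT}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The cost of sending a bit: a short derivation from the point-source response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bryant and Machta computed the energy per bit needed for electrical signaling along a membrane, for diffusive signaling in two and three dimensions, and for acoustic signaling. We give a shorter proof of their four formulas in the same setting: linearized dynamics, equilibrium thermal noise, weak signals, and a sender and receiver with Gaussian profiles. One exact identity expresses the cost through averages of the medium's response to a point source. When the sender and receiver are small compared with their separation and with the lengthscale of the medium, and acoustic damping is weak, the formulas follow from three moments of a Gaussian. They hold uniformly in the ratio of the separation to that lengthscale.
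\end{abstract}

\section{Background}

A signal that crosses a cell has to be detected against thermal noise, and producing it takes work. Some bounds on this work apply to broad classes of channels \cite{Lahiri,Freitas}. Bryant and Machta \cite{BM} instead treated four specific media. Their main result gives the cost of a bit in each, as a function of the distance, the frequency, and the sizes of the sender and receiver. Our references to their paper are to the preprint of May 2022.

Their derivation, the only one we know, finds the gain, the noise and the dissipation of each medium as separate integrals over wavenumber. These are evaluated with Bessel, Struve, error, Fresnel and Faddeeva functions and trigonometric integrals, and then expanded. They observe along the way that the noise and dissipation integrals coincide in three of the media.

That coincidence is Nyquist's relation between noise and resistance \cite{Nyquist,CW}, and we use it at the start. Following Levin \cite{Levin}, we obtain the noise of an extended sensor by applying a force with the shape of the sensor. Betancourt and Machta \cite{Betancourt} use the same device for ion channels. Describing a link by its self and mutual impedances is standard in circuit theories of communication \cite{IN}, and the ratio that appears below is a close relative of the $kQ$ figure of merit for wireless power transfer \cite{Ohira}. Our contribution is to combine these ideas with a real-space calculation that covers all four media.

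\section{Overview of Work}

Let $g$ be the response of the medium to an oscillating point source. For electrical and diffusive signaling we show that, in units of $\kT$ per bit,
\begin{equation}\label{eq:short}
\C=4\ln2\;\frac{\Re g_{II}\,\Re g_{OO}}{|g_{OI}|^2}.
\end{equation}
Here $g_{II}$ is the average of $g$ over two points of the sender, $g_{OO}$ over two points of the receiver, and $g_{OI}$ over one point of each. For sound, the noise factor is modified by the damping.

For a small sender and receiver, $g_{II}$ and $g_{OO}$ depend only on the behavior of $g$ near the origin, and $g_{OI}$ is the value of $g$ at their separation. The noise and dissipation integrals therefore never need to be solved. The only tabulated special function needed for the kernels is the Bessel function $K_0$, which is itself part of the answer.

Section \ref{sec:cost} proves the identity and Section \ref{sec:el} applies it to the membrane. Section \ref{sec:results} states the full theorem, and Section \ref{sec:methods} treats diffusion and sound. Appendix \ref{app:lemma} justifies replacing $g_{OI}$ by a point value, a step made in \cite{BM} without an estimate.

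\section{Energetic cost in a linear medium}\label{sec:cost}

\subsection{Setup}

We use the models and definitions of \cite{BM}. A density $\lambda(\mathbf x,t)$ on $\mathbb R^d$ has free energy density $\lambda^2/2\kappa-h\lambda$, apart from a kinetic term for sound. Here $h$ is an external probe field. The density is driven by a source $J$. For time dependence $e^{i\omega t}$ with $\omega>0$, and wavenumber $k=|\mathbf k|$, all four linearized equations of motion have the form
\begin{equation}\label{eq:dyn}
i\omega\lambda=-Y(k)\left[\frac{1+\nu}{\kappa}\,\lambda-h\right]+J,
\end{equation}
with the coefficients in Table \ref{tab:models}. We write $\nu''=\Im\nu$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
System & $d$ & $\kappa$ & $Y(k)$ & $\nu$ & Lengthscale $\ell$\\
\hline
Electrical & 2 & $c$ & $\alpha k$ & $0$ & $\alpha/(\omega c)$\\
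Diffusive & 2, 3 & $n_0/\kT$ & $\kappa Dk^2$ & $0$ & $\sqrt{D/\omega}$\\
Acoustic & 3 & $n_0/v^2$ & $n_0k^2/(i\omega)$ & $(i\tau\omega)^\eta$ & $v/\omega$\\
\hline
\end{tabular}
\caption{The media. Here $c$ is the capacitance per area, $\alpha$ the bulk conductivity, $n_0$ the mean number or mass density, $D$ the diffusion constant and $v$ the speed of sound. The damping parameters satisfy $\tau>0$ and $0<\eta\le1$. The acoustic $\ell$ is called $\ell_c$ in \cite{BM}.}
\label{tab:models}
\end{table}

Let $\phi_I$ and $\phi_O$ be Gaussian probability densities with variances $\sigma_I^2$ and $\sigma_O^2$ in each coordinate, centered a distance $r$ apart. The input $I(t)$ is stationary and independent of the thermal noise. The source and the output are
\[
J(\mathbf x,t)=\phi_I(\mathbf x)I(t),\qquad
O(t)=V\!\int\phi_O\lambda\,\dd\mathbf x,\qquad V=(2\pi\sigma_O^2)^{d/2}.
\]
Power spectra are two-sided, so that $\langle I^2\rangle=\int S^I\dd\omega/2\pi$. Three quantities describe the channel.
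\begin{itemize}
\item The gain $\chi^{OI}$ is defined by $\langle O(\omega)\rangle=\chi^{OI}I(\omega)$.
\item The dissipation kernel $\mathcal D$ is defined by the rate of work $\dot W=\kappa^{-1}\int\langle J\lambda\rangle\,\dd\mathbf x=\int\mathcal D S^I\dd\omega$.
\item The noise is given by the classical fluctuation dissipation theorem \cite{CW}. If a term $-F(t)O$ in the energy produces $\langle O(\omega)\rangle=\chi^{OF}F(\omega)$, then $S^O=-(2\kT/\omega)\Im\chi^{OF}$.
\end{itemize}
The cost at frequency $\omega$, in units of $\kT$ per bit, is
\begin{equation}\label{eq:def}
\C=\frac{4\pi\ln2}{\kT}\,\frac{\mathcal D\,S^O}{|\chi^{OI}|^2}.
\end{equation}
Its meaning comes from the Gaussian information rate $R=(4\pi\ln2)^{-1}\int\ln(1+|\chi^{OI}|^2S^I/S^O)\,\dd\omega$ \cite{TW}. Since $\ln(1+x)\le x$, the work per bit $\dot W/R$ is at least $\kT\inf\C$, with the infimum over the frequencies used. Weak signals concentrated near $\pm\omega$ approach $\kT\,\C(\omega)$.

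\subsection{Gain, dissipation and noise}

Solving \eqref{eq:dyn} gives
\begin{equation}\label{eq:solve}
\lambda=GJ+\frac{\kappa}{1+\nu}\,(1-i\omega G)\,h,\qquad
G(k)=\frac1{i\omega+(1+\nu)Y(k)/\kappa}.
\end{equation}
Thus the response to the source also determines the response to the probe. Let $g(|\mathbf x|)$ be the inverse spatial Fourier transform of $G$, and for $a,b\in\{I,O\}$ put
\[
g_{ab}=\iint\phi_a(\mathbf x)\,g(|\mathbf x-\mathbf y|)\,\phi_b(\mathbf y)\,\dd\mathbf x\,\dd\mathbf y .
\]

First take $h=0$. The mean response of $\int\phi_a\lambda$ is $g_{aI}I$. The choice $a=O$ gives the gain. The choice $a=I$ gives $\dot W=\kappa^{-1}\int g_{II}S^I\dd\omega/2\pi$, where only the real part contributes because $S^I$ is even and $g_{II}(-\omega)=\overline{g_{II}(\omega)}$. Hence
\[
\chi^{OI}=Vg_{OI},\qquad \mathcal D=\frac{\Re g_{II}}{2\pi\kappa}.
\]
Next take $J=0$ and $h=FV\phi_O$, which adds $-FO$ to the energy. By \eqref{eq:solve},
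\[
\chi^{OF}=\frac{\kappa V^2}{1+\nu}\left(\int\phi_O^2-i\omega g_{OO}\right).
\]
Since $\int\phi_O^2=(4\pi\sigma_O^2)^{-d/2}$, the noise is $S^O=2\kT\kappa V^2N$, with $N$ as below. Both $\kappa$ and $V$ cancel in \eqref{eq:def}, leaving the exact identity
\begin{equation}\label{eq:master}
\boxed{\;\C=4\ln2\;\frac{N\Re g_{II}}{|g_{OI}|^2},\qquad
N=\Re\frac{g_{OO}}{1+\nu}+\frac{\nu''}{\omega|1+\nu|^2(4\pi\sigma_O^2)^{d/2}}.\;}
\end{equation}
For $\nu=0$ this is \eqref{eq:short}, which is unchanged if $g$ is multiplied by a positive constant.

\subsection{Gaussian averages and standard kernels}

Let $\boldsymbol\xi$ be a standard Gaussian vector in $\mathbb R^d$, and set $s^2=\sigma_I^2+\sigma_O^2$. A difference of independent Gaussians is Gaussian, so
\[
g_{OI}=\E\,g(|r\mathbf e_1+s\boldsymbol\xi|),\qquad
g_{aa}=\E\,g(\rho_a),\qquad \rho_a=\sqrt2\,\sigma_a|\boldsymbol\xi|.
\]
The variable $\rho_a^2/4\sigma_a^2$ has density $t^{d/2-1}e^{-t}/\Gamma(d/2)$. With $\gamma$ Euler's constant, this gives
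\begin{equation}\label{eq:moments}
\E\frac1{\rho_a}=\frac{\sqrt\pi}{2\sigma_a},\quad
\E\ln\frac{\rho_a}{2\sigma_a}=-\frac\gamma2\quad(d=2);\qquad
\E\frac1{\rho_a}=\frac1{\sqrt\pi\,\sigma_a}\quad(d=3).
\end{equation}

We use three textbook Fourier pairs, for $t>0$, $\Re m>0$ and $\rho=|\mathbf x|$:
\begin{equation}\label{eq:pairs}
e^{-kt}\leftrightarrow\frac{t}{2\pi(t^2+\rho^2)^{3/2}}\quad(d=2),\qquad
\frac1{k^2+m^2}\leftrightarrow
\begin{cases}K_0(m\rho)/2\pi&(d=2),\\ e^{-m\rho}/4\pi\rho&(d=3).\end{cases}
\end{equation}
In the sector $|\arg w|\le\pi/4$ the function $K_0(w)$ has no zeros, and
\begin{equation}\label{eq:K0}
K_0(w)=-\ln\frac w2-\gamma+O(|w|)\quad(w\to0),\qquad
K_0(w)\sim\sqrt{\frac{\pi}{2w}}\,e^{-w}\quad(w\to\infty);
\end{equation}
see \cite[\S10.42, 10.31.2, 10.25.3]{NIST}.

Below, $z=r/\ell$ and all roots are principal. The relation $A\sim B$ means that $A/B\to1$ along every sequence of parameters obeying the stated limits. The \emph{small-size limit} is $s/r\to0$ and $s/\ell\to0$, with no condition on $z$. In this limit the lemma in Appendix \ref{app:lemma} gives, for all four media,
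\begin{equation}\label{eq:point}
g_{OI}\sim g(r).
\end{equation}

\section{Application to Electrical Signaling}\label{sec:el}

\subsection{Point-source response}

Up to a positive constant, $G=1/(k+i/\ell)$. For $\Re b>0$ we have $1/(k+b)=\int_0^\infty e^{-bt}e^{-kt}\dd t$. Apply the first pair in \eqref{eq:pairs}, rescale $t$ by $\rho$, and let $b\to i/\ell$. The limit is justified by dominated convergence, since the two sides are bounded by $1/|b|$ and by the locally integrable function $1/2\pi\rho$. Dropping a factor $1/2\pi$, we obtain
\[
g(\rho)=\frac{U(\rho/\ell)}{\rho},\qquad
U(z)=\int_0^\infty e^{-izt}u(t)\,\dd t,\qquad u(t)=\frac{t}{(1+t^2)^{3/2}}.
\]
We need three properties of $U$.
\begin{itemize}
\item Since $u$ is a probability density, $U$ is continuous, $|U|\le1$ and $U(0)=1$.
\item Since $u(0)=0$ and $u'(0)=1$, two integrations by parts give $-z^2U(z)=1+\int_0^\infty e^{-izt}u''(t)\,\dd t$. As $u''$ is integrable, the Riemann--Lebesgue lemma gives $U(z)\sim-z^{-2}$ as $z\to\infty$.
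\item Since $\Im(k+i/\ell)^{-1}=-\ell^{-1}/(k^2+\ell^{-2})$, the second pair in \eqref{eq:pairs} gives $\Im U(z)=-zK_0(z)$. So $U$ has no zeros.
\end{itemize}

\subsection{Energetic cost per bit}

In the small-size limit, dominated convergence and \eqref{eq:moments} give $g_{aa}\sim\E\rho_a^{-1}=\sqrt\pi/2\sigma_a$. By \eqref{eq:point}, $g_{OI}\sim U(z)/r$. Therefore \eqref{eq:short} becomes
\[
\C^{\rm El}\sim4\ln2\;\frac{\sqrt\pi}{2\sigma_I}\,\frac{\sqrt\pi}{2\sigma_O}\,\frac{r^2}{|U(z)|^2}
=\pi\ln2\;\frac{r^2}{\sigma_I\sigma_O}\,\frac1{|U(z)|^2}.
\]

\section{Results}\label{sec:results}

For sound, put $m=i/(\ell\sqrt{1+\nu})$, $\ell_\sigma=\nu''\ell$ and $\ell_r=1/(2\Re m)$.

\begin{theorem}[The Bryant--Machta formulas]
Consider the models \eqref{eq:dyn}, with the cost defined by \eqref{eq:def}.

\emph{(a)} If $s/r\to0$ and $s/\ell$ stays bounded, then
\[
\C\sim4\ln2\;\theta\,\frac{N\Re g_{II}}{|g(r)|^2},
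\]
where $\theta=1$ for electrical and diffusive signaling and $\theta=e^{-s^2\Re(m^2)}$ for sound.

\emph{(b)} Let $s/r\to0$ and $s/\ell\to0$, and for sound let also $\nu\to0$. Then, uniformly in $z=r/\ell$,
\begin{align}
\C^{\rm El}&\sim\pi\ln2\;\frac{r^2}{\sigma_I\sigma_O}\,\frac1{|U(z)|^2},\label{eq:El}\\
\C^{\rm D2}&\sim4\ln2\;\frac{\ln(\ell/\sigma_I)\ln(\ell/\sigma_O)}{|K_0(\sqrt i\,z)|^2},\label{eq:D2}\\
\C^{\rm D3}&\sim\frac{4\ln2}{\pi}\,\frac{r^2}{\sigma_I\sigma_O}\,e^{\sqrt2z},\label{eq:D3}\\
\C^{\rm Ac}&\sim\frac{2\ln2}{\pi}\,\frac{r^2\ell_\sigma^2}{\sigma_I\sigma_O^3}
\left(1+\frac{\sqrt\pi\,\sigma_I}{\ell_\sigma}\right)
\left(1+\frac{2\sqrt\pi\,\sigma_O^3}{\ell_\sigma\ell^2}\right)e^{r/\ell_r},\label{eq:Ac}
\end{align}
and $\ell_r\sim\ell/\nu''$. In particular, the costs have the limiting forms in Table \ref{tab:results}.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.3}
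\begin{tabular}{|l|c|c|}
\hline
System & Short range & Long range\\
\hline
Electrical & $\pi\ln2\,\dfrac{r^2}{\sigma_I\sigma_O}$ & $\pi\ln2\,\dfrac{r^2}{\sigma_I\sigma_O}\,z^4$\\
Diffusion 2D & $4\ln2\,\dfrac{\ln(\ell/\sigma_I)\ln(\ell/\sigma_O)}{\ln^2(\ell/r)}$ & $\dfrac{8\ln2}{\pi}\ln\dfrac{\ell}{\sigma_I}\ln\dfrac{\ell}{\sigma_O}\;z\,e^{\sqrt2z}$\\
Diffusion 3D & $\dfrac{4\ln2}{\pi}\dfrac{r^2}{\sigma_I\sigma_O}$ & $\dfrac{4\ln2}{\pi}\dfrac{r^2}{\sigma_I\sigma_O}\,e^{\sqrt2z}$\\
Acoustic & $\dfrac{2\ln2}{\pi}\dfrac{r^2\ell_\sigma^2}{\sigma_I\sigma_O^3}$ & $\dfrac{2\ln2}{\pi}\dfrac{r^2\ell_\sigma^2}{\sigma_I\sigma_O^3}\,e^{r/\ell_r}$\\[4pt]
\hline
\end{tabular}
\caption{Cost in $\kT$ per bit under the hypotheses of part (b). Short and long range mean $r\ll\ell$ and $r\gg\ell$, with $\ell_r$ in place of $\ell$ for sound. As in \cite{BM}, the acoustic row also assumes $\sigma_I\ll\ell_\sigma$ and $\sigma_O^3\ll\ell_\sigma\ell^2$. The short-range column is the content of Table I of \cite{BM}.}
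\label{tab:results}
\end{table}

\begin{proof}
Part (a) is \eqref{eq:master} combined with the lemma in Appendix \ref{app:lemma}. Equation \eqref{eq:El} was proved in Section \ref{sec:el}. Equations \eqref{eq:D2}--\eqref{eq:Ac} and the estimate for $\ell_r$ are proved in Section \ref{sec:methods}. The table follows from \eqref{eq:K0} and the two limits of $U$.
\end{proof}

Part (a) is the result of \cite{BM} before its correction functions are expanded. Indeed, by Parseval's identity $g_{aa}=(2\pi)^{-d}\int e^{-k^2\sigma_a^2}G\,\dd\mathbf k$. So $\Re g_{II}$, $N$ and $g(r)$ are, up to normalization, the integrals that define the functions $U_D$, $U_N$ and $U_S$ there. The acoustic factor $\theta$ is absent from \cite{BM}, and it tends to $1$ in the regime $s\ll\ell$ that they study. Equation \eqref{eq:Ac} also covers their distilled-water regime, $\sigma_I\gg\ell_\sigma$ and $\sigma_O^3\ll\ell_\sigma\ell^2$, where it reduces to $(2\ln2/\sqrt\pi)\,r^2\ell_\sigma\sigma_O^{-3}e^{r/\ell_r}$.

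One statement in \cite{BM} needs correcting. The text there describes the electrical cost as growing exponentially beyond $\ell$. It grows as $r^6$, in agreement with the $z^{-4}$ decay of $|U_S|^2$ found in their own appendix.

\section{Outlook}

Equation \eqref{eq:short} explains why the membrane and the three-dimensional diffusive channel have nearly the same cost at short range. Both kernels are proportional to $1/\rho$ there, so the material constants cancel and both costs are asymptotic to $4\ln2\;r^2\,\E\rho_I^{-1}\,\E\rho_O^{-1}$. Their ratio $\pi^2/4$ comes only from averaging over a plane in one case and over space in the other.

The proof of \eqref{eq:short} does not use the Gaussian shape of the profiles, so other shapes require only new averages of the same kernels. The results remain statements about the linear continuum models \eqref{eq:dyn}. For example, those models omit the ionic shot noise that dominates for a single ion channel in the analysis of \cite{Betancourt}.

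\section{Methods}\label{sec:methods}

We work in the small-size limit throughout this section.

\subsection{Diffusive signaling}

Up to a positive constant, $G=1/(k^2+m^2)$ with $m=\sqrt i/\ell$.

\paragraph{Two dimensions.} We may take $g(\rho)=K_0(m\rho)$. By \eqref{eq:K0} and continuity, $\Re g(\rho)=\ln(2\ell/\rho)-\gamma+O(\rho/\ell)$ for all $\rho>0$. Averaging with \eqref{eq:moments} gives
\[
\Re g_{aa}=\ln(\ell/\sigma_a)-\gamma/2+O(\sigma_a/\ell).
\]
Since $g_{OI}\sim K_0(\sqrt i\,z)$, equation \eqref{eq:short} gives \eqref{eq:D2}.

\paragraph{Three dimensions.} We may take $g(\rho)=e^{-m\rho}/\rho$. For $\Re w\ge0$, Taylor's theorem gives $|e^{-w}-1+w|\le|w|^2/2$. So for any $m$ with $\Re m\ge0$,
\begin{equation}\label{eq:taylor}
\E\frac{e^{-m\rho_a}}{\rho_a}=\frac1{\sqrt\pi\,\sigma_a}-m+O(|m|^2\sigma_a).
\end{equation}
Thus $\Re g_{aa}\sim1/(\sqrt\pi\,\sigma_a)$. Since $|g_{OI}|^2\sim e^{-\sqrt2z}/r^2$, equation \eqref{eq:short} gives \eqref{eq:D3}.

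\subsection{Acoustic signaling}

Now $m=i/(\ell\sqrt{1+\nu})$. Since $\Re\nu\ge0$ and $\nu''>0$,
\[
|m|\le\frac1\ell,\qquad
\frac1{\ell_r}=2\Re m=\frac{\nu''}{\ell\,|1+\nu|\Re\sqrt{1+\nu}}>0 .
\]
In particular $\ell_r\sim\ell/\nu''$ as $\nu\to0$. Put $M=4\pi\omega\ell^2$. Equations \eqref{eq:solve} and \eqref{eq:pairs} give
\[
G=\frac{i}{\omega\ell^2(1+\nu)}\,\frac1{k^2+m^2},\qquad
Mg(\rho)=\frac{i}{1+\nu}\,\frac{e^{-m\rho}}{\rho}.
\]
This is a complex multiple of the kernel just treated. For $j=0,1$, equation \eqref{eq:taylor} yields
\[
\frac{Mg_{aa}}{(1+\nu)^j}=\frac{i(1+\nu)^{-1-j}}{\sqrt\pi\,\sigma_a}+\frac{1+o(1)}{\ell}\qquad(\nu\to0).
\]
The real part of $i(1+\nu)^{-1-j}$ is $\nu''/|1+\nu|^2$ for $j=0$, and $2\nu''(1+\Re\nu)/|1+\nu|^4$ for $j=1$. The second term of $N$ in \eqref{eq:master} contributes $(1+o(1))\,\nu''\ell^2/(2\sqrt\pi\sigma_O^3)$ to $MN$. As $\sigma_O/\ell\to0$, this absorbs the term of order $\nu''/\sigma_O$ coming from $j=1$. Using \eqref{eq:point} for the gain, we find
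\[
M\Re g_{II}\sim\frac{\nu''}{\sqrt\pi\,\sigma_I}+\frac1\ell,\qquad
MN\sim\frac{\nu''\ell^2}{2\sqrt\pi\,\sigma_O^3}+\frac1\ell,\qquad
M^2|g_{OI}|^2\sim\frac{e^{-r/\ell_r}}{r^2}.
\]
In each sum both terms are positive and have relative error $o(1)$, so it does not matter which is larger. Substituting into \eqref{eq:master} gives \eqref{eq:Ac}.

\appendix

\section{Lemma: gain from the point-source response}\label{app:lemma}

Each kernel found above is a constant multiple of $e^{-q\rho}f(\rho/\ell)$, where $|q|\le1/\ell$ and $q,f$ are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c}
 & q & f(z) & w(z)\\ \hline
\text{Electrical} & 0 & U(z)/z & z^{-1}(1+z)^{-2}\\
\text{Diffusion 2D} & m & e^{\sqrt i\,z}K_0(\sqrt i\,z) & \ln(1+z^{-1/2})\\
\text{Diffusion 3D, acoustic} & m & 1/z & 1/z
\end{array}
\]
The comparison function $w$ is used in the proof.

\begin{lemma}
If $s/r\to0$ and $s/\ell\le B$ for a fixed $B$, then $g_{OI}\sim e^{q^2s^2/2}g(r)$.
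\end{lemma}

The factor $e^{q^2s^2/2}$ has modulus $1$ in the electrical and diffusive cases, where $\Re(q^2)=0$. In every case it tends to $1$ when $s/\ell\to0$, which gives \eqref{eq:point}.

\begin{proof}
By \eqref{eq:K0} and the three properties of $U$, each $f$ is continuous and has no zeros on $(0,\infty)$. At each end it is asymptotic to a nonzero multiple of a power of $z$ or of $\ln z$. This has two consequences.

First, $f(z')/f(z)\to1$ whenever $z'/z\to1$. To see this, pass to a subsequence on which $z$ converges in $[0,\infty]$, and use continuity or the asymptotic form.

Second, $|f|/w$ is bounded above and below by positive constants. Hence, for some constant $K$,
\[
|f(z')/f(z)|\le K\,(1+z/z')\,(1+|z-z'|)^2 .
\]
In the electrical case this uses $(1+z)/(1+z')\le1+|z-z'|$. In the other cases it holds because $w(z)$ is decreasing and $zw(z)$ is nondecreasing.

Now put $\rho=|r\mathbf e_1+s\boldsymbol\xi|$ and $Q=g(\rho)/g(r)$, so that $g_{OI}/g(r)=\E Q$. Since $|qs|\le B$, it suffices to treat sequences on which $qs$ converges to some $b\in\mathbb C$. We have $|\rho-r|\le s|\boldsymbol\xi|$, and for each fixed $\boldsymbol\xi$ we have $\rho/r\to1$ and $(\rho-r)/s\to\xi_1$. The two consequences above give
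\[
Q\to e^{-b\xi_1},\qquad |Q|\le K(1+r/\rho)\,e^{3B|\boldsymbol\xi|}.
\]
By dominated convergence, the contribution of the event $\rho\ge r/2$ to $\E Q$ tends to $\E e^{-b\xi_1}=e^{b^2/2}$. On the event $\rho<r/2$ we have $r/2s<|\boldsymbol\xi|<3r/2s$. Its contribution has modulus at most
\[
K e^{9Br/2s}\,\frac{e^{-r^2/8s^2}}{(2\pi s^2)^{d/2}}
\int_{|\mathbf x|<r/2}\left(1+\frac r{|\mathbf x|}\right)\dd\mathbf x
=O\!\left((r/s)^d\,e^{9Br/2s-r^2/8s^2}\right),
\]
where the integral is finite because $d\ge2$. This tends to $0$ as $r/s\to\infty$.
\end{proof}

\end{document}
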